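# Quenched complexity of Lotka–Volterra equilibria: the replica symmetric formula around the cavity point and the gap to the annealed complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the typical number of uninvadable equilibria of the Generalized Lotka–Volterra equations with Gaussian interactions of variability $\sigma$ and correlation $\gamma$. For $\gamma=0$, Ros, Roy, Biroli and Bunin computed its growth rate by the replica method above the cavity diversity $\phi_{\rm cav}$, and identified it with the annealed rate below $\phi_{\rm cav}$. We prove three results. First, for $\gamma=0$, every $\sigma>\sqrt2$ and a mean interaction large enough to keep the equilibria bounded, the quenched complexity exists and equals the replica symmetric formula on an open interval of diversities containing $\phi_{\rm cav}$. Second, for all $|\gamma|<1$, all $\sigma>0$ and every diversity in $(0,1)$ other than $\phi_{\rm cav}$, the typical number of equilibria is exponentially smaller than its mean. This disproves the identification with the annealed rate. Third, for $\gamma=0$, positive mean interaction and $\sigma\downarrow\sqrt2$, the total number grows at rate $(\sigma-\sqrt2)^2/16$ to leading order.

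## 1. Introduction

A large system with strong random interactions can have exponentially many equilibria. Two growth rates describe their number: the *annealed* complexity refers to its mean, and the *quenched* complexity to its value in a typical sample. The two differ when rare samples dominate the mean.

For non-gradient systems the Kac–Rice formula gives access to the annealed rate [5, 6]. Rigorous results on typical numbers come mostly from isotropic models, where a second moment calculation shows that the two rates agree [7, 8]. When they do not agree, the available calculations use replicas [1, 2, 3, 9].

For the Generalized Lotka–Volterra equations, the cavity method [4] predicts the fraction $\phi_{\rm cav}$ of surviving species. This prediction is proved for weak interactions [10]. Ros, Roy, Biroli and Bunin [1] (see also [2]) treated the multiple equilibria phase with uncorrelated couplings. They derived a replica symmetric (RS) formula for the quenched complexity at diversities $\phi>\phi_{\rm cav}$, found that it meets the annealed curve at $\phi_{\rm cav}$, and concluded that the curves coincide for $\phi<\phi_{\rm cav}$. Louis-Sarrola and Ros [3] extended the calculation to correlated couplings and expected the same coincidence.

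Here we prove the RS formula of [1] on an interval around $\phi_{\rm cav}$, and correct this picture. The RS solution continues smoothly to $\phi<\phi_{\rm cav}$ and gives the true complexity there too. The annealed count is too large at every diversity other than $\phi_{\rm cav}$, for correlated couplings as well. For uncorrelated couplings we also find the leading term of the total complexity at the trivialization transition. We do not prove the RS formula over the whole range of diversities.

The method builds on the conditional moment calculations of Ding and Sun [11] and Bolthausen [12], developed for perceptrons in [13, 14]. Two difficulties are specific to the present problem. One index labels both a variable and a constraint, and we count exact solutions of nearly singular equations. For the latter we sharpen the equations one at a time. Adding constraints one at a time is an idea from perceptron theory [15], which we combine with Cartan's estimate for analytic functions.

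Section 2 introduces the model and states the results. Section 3 sets up the count, and Section 4 solves the self-consistent equations. Section 5 derives the complexity for uncorrelated couplings, Section 6 treats general $\gamma$, and Section 7 concludes. Two technical steps are in the Appendices.

## 2. The model and the main results

### 2.1. Equilibria and their diversity

The abundances $N_i\ge0$ of $S$ species evolve by

$$\frac{dN_i}{dt}=N_i\Big(\kappa-N_i-\sum_j\alpha_{ij}N_j\Big),\qquad \alpha_{ij}=\frac\mu S+\frac{\sigma}{\sqrt S}a_{ij}.$$

Here $\kappa>0$, and the $a_{ij}$ are centred Gaussians with $\mathbb E a_{ij}a_{kl}=\delta_{ik}\delta_{jl}+\gamma\delta_{il}\delta_{jk}$ and $|\gamma|<1$. An equilibrium is *uninvadable* if the bracket is negative for every absent species. Its *diversity* is the fraction of species present. Let $\mathcal N_S(\phi)$ count the uninvadable equilibria with exactly $\lfloor\phi S\rfloor$ species, and let $\mathcal N_S$ count all of them.

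Put $w_n(\Delta)=\mathbb E[(\Delta-z)^n1_{z<\Delta}]$ for a standard Gaussian $z$, so that $w_0=\Phi$ is its distribution function. The cavity diversity is

$$\phi_{\rm cav}=w_0(\Delta),\qquad\text{where}\quad \sigma\,\big(w_2(\Delta)+\gamma w_0(\Delta)\big)=\sqrt{w_2(\Delta)}.\tag{1}$$

This equation has exactly one solution (see Section 6).

We write $\langle x,y\rangle=S^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Throughout, $u=x_+$ and $u'=x'_+$ denote positive parts, and $g_t$ is the density of $N(0,t^2)$. "Whp" means with probability tending to one as $S\to\infty$. The positive constants $C$ and $c'$ may change from line to line.

### 2.2. Counting equilibria: the formula and three theorems

Let $\gamma=0$ and $\sigma>\sqrt2$. The contribution of the stability matrix is

$$d(\phi)=\frac1{2\sigma^2}-\frac\phi2+\frac\phi2\log(\sigma^2\phi)\quad\text{if }\sigma^2\phi>1,\qquad d(\phi)=0\quad\text{otherwise}.$$

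Take order parameters $\mathbf q=(q_1,q_0,\rho)$ with $D=q_1-q_0>0$, and conjugate parameters $\lambda,\hat\phi$. Define

$$Y(a,b)=\int g_{\sigma\sqrt D}(x+1-a)\,e^{\,bu-\lambda u^2/2-\hat\phi1_{x>0}}\,dx .$$

We call the normalized integrand the *site law* and denote its averages by $[\cdot]$. Set

$$m(a,b)=\partial_b\log Y=[u],\qquad \ell(a,b)=\partial_a\log Y=\frac{[x+1-a]}{\sigma^2D}.$$

With independent fields $a\sim N(0,\sigma^2q_0)$ and $b\sim N(0,\sigma^2\rho)$, the RS functional is

$$\mathcal A=\mathbb E\log Y(a,b)-\tfrac12\sigma^2\rho D+\tfrac12\lambda q_1+\hat\phi\phi .$$

By Gaussian integration by parts, its stationarity conditions are

$$\phi=\mathbb E[1_{x>0}],\quad q_1=\mathbb E[u^2],\quad q_0=\mathbb Em^2,\quad\rho=\mathbb E\ell^2,\quad\lambda=\sigma^2\rho-\sigma^2\,\mathbb E\frac{\partial_a^2Y}{Y}.\tag{2}$$

The quenched functional of [1] reduces to $d+\mathcal A$. In the notation of that paper, one chooses units with $\kappa-\mu m=-1$, eliminates $p,\xi_0,\xi_1,z$, and uses $x_2=rx_1$. The dictionary is $\sigma^2D=y^{-2}$, $\lambda=y^2(r^2-1)$ and $\sigma^2\rho=y^2(\beta_2-\beta_1)$.

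One solution of (2) is simple. Since $\sigma>\sqrt2$, equation (1) gives $\Delta<0$. The identity $w_2=w_0+\Delta w_1$ then gives $\sigma^2\phi_{\rm cav}>1$. Put $q_1^c=(\sigma\Delta)^{-2}$ and $f(q)=\mathbb Euu'$, where $x,x'$ are Gaussian with mean $-1$, variance $\sigma^2q_1^c$ and covariance $\sigma^2q$. The function $f$ is strictly convex on $[0,q_1^c]$, with

$$f(0)>0,\qquad f(q_1^c)=q_1^c,\qquad f'(q_1^c)=\sigma^2\phi_{\rm cav}>1 .$$

It therefore has exactly one other fixed point $q_0^c$, and $f'_c:=f'(q_0^c)<1$. The *cavity point* is the solution $q_1=q_1^c$, $q_0=q_0^c$, $\rho=\lambda=\hat\phi=0$ at $\phi=\phi_{\rm cav}$. There $f'_c=\sigma^2\mathbb E(\partial_am)^2$. We write $D_c=q_1^c-q_0^c$.

**Theorem 1.** *Let $\gamma=0$ and $\sigma>\sqrt2$. There is an open interval $\mathcal I\ni\phi_{\rm cav}$ on which (2) has a smooth solution through the cavity point. Let $s(\phi)$ be the value of $\mathcal A$ on it. For every $\phi\in\mathcal I$ and $\mu>\mu_c(\phi):=1/\mathbb Em$,*

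$$\frac1S\log\max\{1,\mathcal N_S(\phi)\}\longrightarrow d(\phi)+s(\phi)>0$$

*in probability and in $L^1$. Moreover $s(\phi)=-(\phi-\phi_{\rm cav})^2/(2\mathcal V)+O(|\phi-\phi_{\rm cav}|^3)$, with $\mathcal V>0$ given in (9).*

**Theorem 2.** *Let $|\gamma|<1$, $\sigma>0$ and $\mu\in\mathbb R$. For every $\phi\in(0,1)$ other than $\phi_{\rm cav}$ there is $c>0$ such that whp $\mathcal N_S(\phi)\le e^{-cS}\,\mathbb E\mathcal N_S(\phi)$.*

**Theorem 3.** *Let $\gamma=0$, $\mu>0$ and $\sigma=\sqrt2+\epsilon$. There is $C$ such that, for all small enough $\epsilon>0$, whp every uninvadable equilibrium has diversity within $C\epsilon^{3/2}$ of $\phi_{\rm cav}$, and*

$$\Big|\frac1S\log\mathcal N_S-\frac{\epsilon^2}{16}\Big|\le C\epsilon^{5/2}.$$

## 3. Setting up the count: weights, pairs and conditioning

### 3.1. Kac–Rice weights and the stability matrices

Let $W=-\sigma(a_{ij})/\sqrt S$. Its operator norm is at most $3\sigma$ whp, and the matrices $J_I=\mathrm{Id}-W_{II}$ are almost surely invertible.

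For an uninvadable equilibrium put $h=\kappa-\mu\langle1,N\rangle$. The vector $h1+WN$ has positive part $N$ and no zero coordinate. Also $h\neq0$: otherwise invertibility would force $N=0$, and then $h=\kappa$. Dividing by $|h|$ gives a solution of

$$x=\pm1+Wu.\tag{3}$$

Conversely, a solution without zero coordinates comes from the equilibrium $N=\kappa u/(\mu\langle1,u\rangle\pm1)$ exactly when this denominator is positive. Its support $I=\{i:x_i>0\}$ is then nonempty, and we consider only nonempty supports. Each sign and support carries at most one solution, so $\mathcal N_S\le2^{S+1}$.

From here to the end of Section 5, $\gamma=0$. The following lemma is proved in Appendix A.

**Lemma 4.** *For each $\eta>0$ there is $\delta>0$ with the following properties.*

1. *Outside an event of probability $o(2^{-S})$, all $I$ satisfy $|\det J_I|\le e^{S(d(|I|/S)+\eta)}$, and all solutions satisfy $1/S\le\|u\|\le e^{2S}$.*
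2. *Whp, every $J_I$ with least singular value at least $e^{-\delta S}$ satisfies $|\det J_I|\ge e^{S(d(|I|/S)-\eta)}$.*

Let $Z_0^\pm(\mathcal X)$ be the sum of $|\det J_I|^{-1}$ over the solutions of (3) in $\mathcal X$. The Kac–Rice formula [16, Chapter 6], applied on each orthant, gives

$$\mathbb EZ_0^\pm(\mathcal X)=\int_{\mathcal X}\prod_ig_{\sigma\|u\|}(x_i\mp1)\,dx.\tag{4}$$

Split the range of $\|u\|$ in Lemma 4 into polynomially many *cells* $t/(1+1/S)<\|u\|\le t$. Within a cell, (4) is at most $e$ times the probability of the same set under independent $N(\pm1,\sigma^2t^2)$ coordinates. In particular $\mathbb E\mathcal N_S(\phi)\le e^{S(d(\phi)+o(1))}$. Theorem 1 thus implies that the quenched and annealed complexities do agree at $\phi_{\rm cav}$.

We also use the smoothed weights

$$Z_\varepsilon(\mathcal X)=\int_{\mathcal X}\prod_ig_\varepsilon(F_i(x))\,dx,\qquad F(x)=x+1-Wu.$$

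### 3.2. Two replicas: the overlap is close to its cavity value

Let $\mathcal B_c=\{x:|\|u\|^2-q_1^c|\le c\}$. Call a random measure *$c$-admissible* if it has the form $1_{\mathcal B_c}\prod_ig_{\varepsilon_i}(F_i(x))\,dx$ with deterministic widths $\varepsilon_i\in[e^{-cS},c]$.

**Lemma 5.** *For each $\eta_0>0$, all small enough $c$ and all large $S$, any two $c$-admissible measures satisfy*

$$\mathbb E\,\nu\otimes\nu'\big(|\langle u,u'\rangle-q_0^c|>\eta_0\big)\le e^{-20cS}.$$

*Proof.* Let $Q$ be the Gram matrix of $u,u'$. The expected density is a product of bivariate Gaussian densities, with means $(-1,-1)$ and covariances $\sigma^2Q+\mathrm{diag}(\varepsilon_i^2,\varepsilon_i'^2)$.

Round $Q$ to a positive definite $\tilde Q$ with $0\le\tilde Q-Q\le S^{-1}e^{-2cS}\,\mathrm{Id}$ and $q:=\tilde Q_{12}\geq0$. At most $e^{7cS}$ values of $\tilde Q$ are needed, and rounding costs a bounded factor in the product density. It therefore suffices to work under the product law defined by $\tilde Q$. We show that the Gram matrix rounds to $\tilde Q$ with probability at most $e^{-c'S}$, where $c'$ does not depend on the small constant $c$. Fix a small $\eta'>0$.

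If $q\le q_1^c-\eta'$ and $|q-q_0^c|\ge\eta_0/2$, then $|f(q)-q|$ is bounded below. For small $c$ each $\mathbb Eu_iu_i'$ is close to $f(q)$, and Bernstein's inequality gives the bound.

If $q>q_1^c-\eta'$, put $\alpha=q/\tilde Q_{11}$ and $\Lambda^2=\tilde Q_{22}-\alpha q=O(\eta'+c)$. The event implies $\|u'-\alpha u\|^2\le\Lambda^2$. Given $x_i$, the variable $x_i'$ is Gaussian with variance at least $\sigma^2\Lambda^2$. For $t>0$ and $x_i\ge\sqrt\Lambda$, separating the two signs of $x_i'$ gives

$$\mathbb E\big(e^{-t(u_i'-\alpha u_i)^2/\Lambda^2}\mid x_i\big)\le(1+2t\sigma^2)^{-1/2}+e^{-t\alpha^2/\Lambda}.$$

By Chernoff's bound, the probability is at most the $S$-th power of

$$e^t\big(1-\phi_{\rm cav}+\phi_{\rm cav}(1+2t\sigma^2)^{-1/2}+o(1)\big),$$

where $o(1)\to0$ as $\eta',c\to0$. Since $\sigma^2\phi_{\rm cav}>1$, this number is below one if we choose first $t$, and then $\eta'$ and $c$, small. ∎

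### 3.3. Conditioning on finitely many directions

Let $\Omega$ carry independent standard Gaussians $(z_j,z_j')_{j\ge1}$. Order the normalized Hermite monomials as a basis $e_1=1,e_2,\dots$ of $L^2(\Omega)$ in which $e_j$ depends only on variables of index less than $j$. To do so, fix any enumeration and always take the first unused monomial that is allowed.

Define isometries $Te_j=z_j$ and $T'e_j=z_j'$. Let $P_k$ project on $e_1,\dots,e_k$, and put

$$B=\sigma(T+T'^*),\qquad B_k=\sigma\sum_{j\le k}(z_j\otimes e_j+e_j\otimes z_j'),$$

where $(v\otimes w)x=\langle w,x\rangle v$. Then $B_k\to B$ strongly.

Take independent samples $\omega_1,\dots,\omega_S$ of $\Omega$, and identify a function on $\Omega$ with its vector of values. The same formula then defines $B_k$ on $\mathbb R^S$. Let $\mathcal F_k$ be generated by the vectors $z_j,z_j'$ with $j\le k$.

**Lemma 6.** *For fixed $K$, the matrix $W$ can be coupled with the $\omega_i$ so that, for each $k\le K$ and conditionally on $\mathcal F_k$,*

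$$W\overset{d}=B_k+R_k+\Pi_k\widetilde W\Pi_k.\tag{5}$$

*Here $\Pi_k$ projects orthogonally to the vectors $e_1,\dots,e_k$, and $\widetilde W$ is an independent copy of $W$. The matrix $R_k$ is $\mathcal F_k$-measurable, and its operator norm tends to zero in probability.*

*Proof.* This is a form of Bolthausen's conditioning [12]. Orthonormalize the vectors $e_j$ into $f_j$, and set

$$W=\sigma\sum_{j\le K}\big((\Pi_{j-1}z_j)\otimes f_j+f_j\otimes\Pi_jz_j'\big)+\Pi_K\widetilde W\Pi_K .$$

Given $\mathcal F_{j-1}$, the vector $f_j$ is known. The $j$-th summand supplies the first column, and the rest of the first row, of a Gaussian matrix on the range of $\Pi_{j-1}$. By downward induction, the later terms supply the remaining block independently. So $W$ has the right law.

By the law of large numbers, $f_j-e_j$, $z_j-\Pi_{j-1}z_j$ and $z_j'-\Pi_jz'_j$ tend to zero in norm. This gives (5). ∎

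## 4. The uncorrelated case: the self-consistent equations across the cavity point

### 4.1. The solution on both sides of $\phi_{\rm cav}$

Put $M=1+|a|+|b|$. Near the cavity point, minus the logarithm of the site density lies between $c'x^2-CM^2$ and $Cx^2+CM^2$. Hence

$$[e^{c'x^2}]\le e^{CM^2},\qquad\text{and by Jensen's inequality}\quad[e^{c'x^2/M^2}]\le C.\tag{6}$$

All derivatives of $\log Y$ therefore grow at most polynomially in $M$. By the heat equation, the expectations in (2) are smooth up to $\rho=0$. Extend them smoothly to $\rho<0$.

We linearize (2) at the cavity point, denoting variations by dots. There $\ell(a,0)=0$ and $\partial_b\ell=\partial_am$. The fourth equation thus gives $(1-f'_c)\dot\rho=0$, so $\dot\rho=0$.

Let $P'>0$ be the derivative of $\Phi(-1/(\sigma\sqrt q))$ at $q_1^c$, and let $\psi=\dot\lambda u^2/2+\dot{\hat\phi}1_{x>0}$. The fifth, second and first equations give

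$$(1-\sigma^2\phi_{\rm cav})\dot\lambda=2P'\dot{\hat\phi},\tag{7}$$

$$(\sigma^2\phi_{\rm cav}-1)\dot q_1=\mathbb E\,\mathrm{Cov}(u^2,\psi),\qquad\dot\phi=P'\dot q_1-\mathbb E\,\mathrm{Cov}(1_{x>0},\psi),\tag{8}$$

where covariances refer to the site law. Eliminating $\dot\lambda$ and $\dot q_1$ yields

$$\dot\phi=-\mathcal V\,\dot{\hat\phi},\qquad\mathcal V=\mathbb E\,\mathrm{Var}\Big(1_{x>0}-\frac{P'\,u^2}{\sigma^2\phi_{\rm cav}-1}\Big)>0.\tag{9}$$

If $\dot\phi=0$, then $\dot{\hat\phi}=\dot\lambda=\dot q_1=0$, and the third equation gives $(1-f_c')\dot q_0=0$. The linearization is thus invertible, and the implicit function theorem provides a smooth solution near $\phi_{\rm cav}$.

This solution has $\rho\ge0$ on both sides of $\phi_{\rm cav}$. Indeed, with the other parameters fixed, $\rho-\mathbb E\ell^2$ increases with $\rho$ and is nonpositive at $\rho=0$. Finally $s(\phi_{\rm cav})=0$ and $s'=\hat\phi$, so (9) gives the expansion in Theorem 1.

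### 4.2. The barycentre of the equilibria

We construct $m_*,\ell_*\in L^2(\Omega)$ with squared norms $q_0$ and $\rho$ such that

$$m_*=m(a,b),\qquad\ell_*=\ell(a,b),\qquad a=\sigma Tm_*,\quad b=\sigma T'\ell_*.\tag{10}$$

By (2), the right-hand sides define a map from this product of spheres to itself. Let $(a,\tilde a)$ and $(b,\tilde b)$ be independent centred Gaussian pairs, each with equal marginals. Hermite expansion and the inequality $1-r^it^j\le i(1-r)+j(1-t)$ for $r,t\in[-1,1]$ give

$$\mathbb E\big(G(a,b)-G(\tilde a,\tilde b)\big)^2\le\mathbb E(\partial_aG)^2\,\mathbb E(a-\tilde a)^2+\mathbb E(\partial_bG)^2\,\mathbb E(b-\tilde b)^2 .$$

Under the map, the two squared distances are therefore multiplied by at most

$$\sigma^2\begin{pmatrix}\mathbb E(\partial_am)^2&\mathbb E(\partial_bm)^2\\ \mathbb E(\partial_a\ell)^2&\mathbb E(\partial_b\ell)^2\end{pmatrix}.$$

At the cavity point this matrix is triangular, with diagonal entries $f_c'<1$. For $\phi$ near $\phi_{\rm cav}$ an iterate of the map is thus a contraction, and (10) has a solution.

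Integration by parts gives $T'^*m_*=\sigma\,\mathbb E(\partial_bm)\,\ell_*=\sigma D\ell_*$. Hence

$$Bm_*=a+\sigma^2D\ell_*=[x]+1.\tag{11}$$

### 4.3. The variational problem

A *state* $(p,q)$ consists of a number $q$ and a law $p$ on $\mathbb R\times\Omega$ with Gaussian second marginal, such that

$$\mathbb E_px^2<\infty,\qquad\iota:=q-\mathbb E_pu^2\ge0,\qquad p(x>0)\le\phi\le p(x\ge0).$$

Let $p_\omega$ be the conditional law of $x$ given $\omega$. Let $m_p$ and $\bar x_p$ be the conditional means of $u$ and $x$. The state is *consistent* if $\bar x_p+1=Bm_p$. When $D'=q-\|m_p\|^2>0$, define

$$\Psi(p,q)=-\mathbb E\,\mathrm{KL}\big(p_\omega\,\big|\,N(Bm_p-1,\sigma^2D')\big)-\frac{\iota}{2\sigma^2D'},$$

where KL denotes relative entropy. By (11), the site laws with the fields (10) form a consistent state $(p_*,q_1)$.

**Lemma 7.** *There is $\eta_1>0$ such that the following holds for all $\phi$ close enough to $\phi_{\rm cav}$. Every consistent state with $\|m_p-m_*\|\le\eta_1$ and $|q-q_1^c|\le\eta_1$ satisfies $\Psi(p,q)\le\Psi(p_*,q_1)=s(\phi)$.*

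*Proof.* We may assume $\Psi>-\infty$, so that $p(x>0)=\phi$. Put

$$\ell_p=\frac{T'^*m_p}{\sigma D'},\quad a=\sigma Tm_p,\quad b=\sigma T'\ell_p,\quad\rho'=\|\ell_p\|^2,\quad\mathbf q'=(q,\|m_p\|^2,\rho').$$

The fields $a,b$ are independent Gaussians with the variances prescribed by $\mathbf q'$. Keep $\lambda,\hat\phi$ at their values on the solution $\mathbf q$. Let $p'_\omega$ be the site law with parameters $\mathbf q'$ and these fields. Let $m',\ell'$ be its values of $m,\ell$, and put $K_\omega=\mathrm{KL}(p_\omega|p'_\omega)$ and $K=\mathbb EK_\omega$.

We have $\bar x_p+1-a=\sigma^2D'\ell_p$ and $\mathbb E_pbu=\sigma^2D'\rho'$. Inserting the density of $p'_\omega$ in the relative entropy gives the identity

$$\Psi(p,q)=\mathcal A(\mathbf q')-K-\frac\iota2\Big(\lambda+\frac1{\sigma^2D'}\Big).\tag{12}$$

For $p_*$ this reads $\Psi=s$. Now suppose that $\Psi(p,q)\ge s$. In the rest of this proof, $o(1)$ tends to zero with $\eta_1$ and $|\phi-\phi_{\rm cav}|$. Since $\mathbf q'-\mathbf q=o(1)$, equation (12) gives $K\le\mathcal A(\mathbf q')-s=o(1)$.

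Let $\delta$ denote either $m_p-m'$ or $\ell_p-\ell'$. The entropy inequality and the two bounds (6) give

$$\delta^2\le C(K_\omega+M^2),\qquad|\delta|\le CM\sqrt{K_\omega}.$$

Thus $\delta^2\le C(K_\omega+M^2K_\omega^{3/4})$, and Hölder's inequality gives $\|\delta\|^2\le CK^{3/4}$. Also $|\langle v,\delta\rangle|\le C\|Mv\|\sqrt K$ for any $v$, while $\|Mm'\|\le C$ and $\|M\ell'\|=o(1)$.

Consider

$$G(\mathbf q')=\big(\phi-p'(x>0),\ \|m_p\|^2-\|m'\|^2,\ \rho'-\|\ell'\|^2\big).$$

This is a smooth function of $\mathbf q'$ that vanishes at $\mathbf q$. By Pinsker's inequality and the preceding bounds, its first two components are $O(\sqrt K)$ and its third is $o(1)\sqrt K$. At the cavity point its Jacobian has rows

$$(-P',0,*),\qquad(*,1-f_c',*),\qquad(0,0,1-f_c').$$

It follows that $|\mathbf q'-\mathbf q|\le C\sqrt K$ and $|\rho'-\rho|\le o(1)\sqrt K$.

The gradient of $\mathcal A$ vanishes at $\mathbf q$. Its Hessian in $(q_1,q_0)$ vanishes at the cavity point, because $\mathcal A=0$ whenever $\rho=\lambda=\hat\phi=0$. Therefore

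$$K\le\mathcal A(\mathbf q')-s\le C|\rho'-\rho|\,|\mathbf q'-\mathbf q|+o(1)|\mathbf q'-\mathbf q|^2=o(1)K .$$

So $K=0$ and $\mathbf q'=\mathbf q$, and (12) gives $\Psi\le s$. ∎

## 5. The uncorrelated case: the typical number of equilibria

### 5.1. Choice of the constants

Under the site law put $y=x-[x]$ and $v=u-[u]$. Let $V=\mathbb E[y^2]$ and $\tau=\sigma^2D+\varepsilon^2$. For two independent draws with the same fields, put $X=(yy'+\beta\sigma^2vv')/\tau$.

At the cavity point with $\varepsilon=0$ we have $[y^2]=\tau$ and $[yv]=\tau\,\partial_am$. There

$$\mathbb E[X^2]-2\beta+1-2V/\tau=-2\beta(1-f_c')+O(\beta^2).$$

Fix $\beta>0$ making this negative. We have $[X]=0$. As in (6), the third derivative of $\alpha\mapsto\log[e^{\alpha X}]$ is polynomially bounded in $M$ for small $\alpha$. So there is $\alpha_1\in(0,1/2)$ such that, for all small $\varepsilon$ and $|\phi-\phi_{\rm cav}|$,

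$$\mathbb E\log[e^{\alpha X}]-\beta\alpha^2+\alpha^2\big(\tfrac12-V/\tau\big)+4|\alpha|^3\le0\qquad(|\alpha|\le\alpha_1).\tag{13}$$

Choose $\eta_0<\min(\alpha_1D_c/4,\ \eta_1^2/49)$. Then choose a small $c<\eta_0$ as in Lemma 5. Finally choose $\mathcal I$ so small that the preceding results apply on it, and

$$|q_0-q_0^c|\le c/2,\qquad|q_1-q_1^c|\le c/2,\qquad s\ge-c,\qquad d+s>0 .$$

Fix $\phi\in\mathcal I$ and $0<m_0<\mathbb Em$. Put $L=1+\mathbb E[e^{|x|}]$, which is finite by (6). Let $\mathcal X$ be the set of $x\in\mathcal B_c$ with exactly $\lfloor\phi S\rfloor$ positive coordinates and

$$\langle1,u\rangle\ge m_0,\qquad\sum_ie^{|x_i|}\le LS,\qquad\min_i|x_i|\ge S^{-2}.$$

### 5.2. The lower bound: a conditional second moment

We write $o_k$ for an error which, for every $\eta>0$ and all large enough $k$, is at most $\eta$ in size whp.

**Proposition 8.** *Fix $\varepsilon\in(0,c]$. There are $\mathcal F_k$-measurable sets $\mathcal T_k\subset\mathcal X$, on which $\langle u,P_km_*\rangle=q_0+o_k$, such that*

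$$Z_\varepsilon(\mathcal T_k)\ge e^{S(s-C\varepsilon^2-o_k)}.$$

*Proof.* Let $\mathbf P$ be the product of the site laws with fields $\sigma TP_km_*(\omega_i)$ and $\sigma T'P_k\ell_*(\omega_i)$. Adjust $\hat\phi$ by $o_k$ so that the mean number of positive coordinates is exactly $\lfloor\phi S\rfloor$. An integer mean of a sum of independent Bernoulli variables is also its mode [17], so this value has probability at least $c'/\sqrt S$.

Let $y$ and $v$ be $x$ and $u$ minus their $\mathbf P$-means. Let $\mathcal T_k$ consist of those $x\in\mathcal X$ for which each of the following is within $1/k$ of its $\mathbf P$-mean:

- $\langle e_j,v\rangle$, $\langle z_j',v\rangle$ and $\langle e_j,y\rangle$, for $j\le k$;
- $\|v\|^2$ and $\|y\|^2$;
- $S^{-1}$ times the logarithm of the density of $\mathbf P$.

For large fixed $k$, these conditions and the inequalities defining $\mathcal X$ fail with $\mathbf P$-probability $O(1/S)$. This follows from Chebyshev's inequality and the bound $CM$ on the site density near zero. So $\mathbf P(\mathcal T_k)\ge c'/\sqrt S$.

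On $\mathcal T_k$, Lebesgue measure equals $e^{S(H+o_k)}\mathbf P$, where $H$ is the mean differential entropy of $p_*$. By (11) and the law of large numbers, uniformly on $\mathcal T_k$ and in norm,

$$\Pi_ku=v+o_k,\quad u-v=P_km_*+o_k,\quad x+1-B_ku=y+o_k,\quad\Pi_ky=y+o_k .$$

In particular $\langle u,P_km_*\rangle=q_0+o_k$. Averaging over $\widetilde W$ in (5) gives

$$\frac1S\log\mathbb E\big(Z_\varepsilon(\mathcal T_k)\mid\mathcal F_k\big)=H-\frac12\log(2\pi\tau)-\frac V{2\tau}+o_k=s+O(\varepsilon^2)+o_k.\tag{14}$$

The last equality uses $\Psi(p_*,q_1)=s$.

For the second moment put $\alpha=\sigma^2\langle v,v'\rangle/\tau$. Since $\langle u,u'\rangle=q_0+\langle v,v'\rangle+o_k$, pairs with $|\alpha|>\alpha_1$ are covered by Lemma 5. By Markov's inequality, their conditional contribution is at most $e^{-19cS}$ whp. This is negligible compared with the squared first moment.

For $|\alpha|\le\alpha_1$, the ratio of the joint Gaussian density to the product of its marginals is $e^{S(\Gamma+o_k)}$, where

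$$\Gamma=-\tfrac12\log(1-\alpha^2)+\frac{\alpha\langle y,y'\rangle-\alpha^2V}{\tau(1-\alpha^2)}\le\frac{\alpha}{S}\sum_iX_i-\beta\alpha^2+\alpha^2\big(\tfrac12-V/\tau\big)+4|\alpha|^3 .$$

Round $\alpha$ to a grid of mesh $1/k$, and integrate against $\mathbf P\otimes\mathbf P$ for each grid value. By (13), the second moment is at most $e^{o_kS}$ times the squared first moment. The Paley–Zygmund inequality now gives the claimed bound with conditional probability at least $e^{-o_kS}$.

Intersect this set of matrices $\widetilde W$ with the set where the operator norm is at most $3\sigma$. This removes probability at most $e^{-S/2}$. By Gaussian isoperimetry, whp $\widetilde W$ lies within Frobenius distance $o_k$ of the intersection. Such a displacement changes $\|F(x)\|^2$ by $o_k$ uniformly on $\mathcal T_k$. Since $\varepsilon$ is fixed, it changes $\log Z_\varepsilon(\mathcal T_k)$ by $o_kS$. ∎

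Appendix B turns this smoothed weight into exact solutions, as follows.

**Proposition 9.** *If $\phi\in\mathcal I$ and $\mu>\mu_c(\phi)$, then for every $\eta>0$, whp $\mathcal N_S(\phi)\ge e^{S(d(\phi)+s(\phi)-\eta)}$.*

### 5.3. The upper bound and the proof of Theorem 1

By Lemma 4, it suffices to bound $Z_0^++Z_0^-$ at diversity $\phi$ by $e^{S(s+\eta)}$, for every $\eta>0$.

Consider a cell with the plus sign, or with the minus sign and not contained in $\mathcal B_c$. The probability that a coordinate is positive is then bounded away from $\phi_{\rm cav}$. By Hoeffding's inequality, these cells have total expected weight at most $e^{-c'S}$, uniformly for $\phi$ near $\phi_{\rm cav}$. Shrink $\mathcal I$ so that $s>-c'$. Whp the remaining solutions lie in the set $\mathcal X'$ of $x\in\mathcal B_c$ with $\|x\|\le C$ and $\lfloor\phi S\rfloor$ positive coordinates.

Write $W=\sqrt{1-S^{-2}}\,W'+S^{-1}W''$ with independent copies $W',W''$. Given $W'$, the Kac–Rice formula expresses the mean of $Z_0^-(\mathcal X')$ as a smoothed weight for $W'$. Its width is $\sigma\|u\|/S$, and its argument is shifted by $O(S^{-2})$ in norm. Enlarge the width by a factor in $[1+\eta,1+2\eta]$ to one of finitely many constants. This absorbs the shift and costs at most $2(1+2\eta)^S$. By Markov's inequality, it is therefore enough to prove that, for each fixed $t>0$ and $\eta>0$,

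$$Z_{t/S}(\mathcal X')\le e^{S(s+\eta)}\quad\text{whp}.\tag{15}$$

Associate with $x$ the pair $(S^{-1}\sum_i\delta_{(x_i,\omega_i)},\|u\|^2)$. The states with $\mathbb E_px^2\le C^2$ and $|q-q_1^c|\le c$ form a weakly compact set. Any neighbourhood of this set contains whp the pairs of all $x\in\mathcal X'$. So it suffices to find, for each such state, a neighbourhood whose set $\mathcal C$ of configurations satisfies (15).

We use neighbourhoods that depend only on the first $k$ variables of $\Omega$, with $k$ large and depending on the state. One coupling from Lemma 6 serves a finite subcover. Because $\|x\|\le C$, the products of $x$ and $u$ with $e_j,z_j,z_j'$ for $j\le k$ can be made arbitrarily close on $\mathcal C$ to their values under $p$. There are three cases.

*Case 1: $\|m_p-m_*\|>\eta_1$.* Suppose that $Z_{t/S}(\mathcal C)\ge e^{-cS}$. By Proposition 8, whp $Z_c(\mathcal T_k)\ge e^{-3cS}$. Let $\bar u$ and $\bar u'$ be the means of $u$ under these two normalized measures.

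By Lemma 5, whp all three entries of the Gram matrix of $\bar u,\bar u'$ are within $2\eta_0$ of $q_0^c$. Hence

$$\|\bar u-\bar u'\|^2\le8\eta_0,\qquad\|\bar u'-P_km_*\|^2\le4\eta_0.$$

Projecting on $e_1,\dots,e_k$ gives $\|P_k(m_p-m_*)\|\le6\sqrt{\eta_0}$, which is false for large $k$. So whp $Z_{t/S}(\mathcal C)<e^{-cS}\le e^{sS}$.

*Case 2: the state is not consistent.* Some $j$ has $\langle e_j,\bar x_p+1-Bm_p\rangle\ne0$. By (5), whp $\|F(x)\|\ge c'$ on $\mathcal C$. Since the width is $t/S$, the weight is superexponentially small.

*Case 3: the state is consistent and $\|m_p-m_*\|\le\eta_1$.* Given $\mathcal F_k$, the mean integrand is a Gaussian density with covariance $\sigma^2\|\Pi_ku\|^2\Pi_k+(t/S)^2\,\mathrm{Id}$. Replacing the projection in this matrix by the identity costs a factor $S^{O(k)}$. On $\mathcal C$, up to arbitrarily small errors,

$$\|\Pi_ku\|^2=D',\qquad\|x+1-B_ku\|^2\ge\mathbb E_p(x+1-Bm_p)^2+\iota .$$

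Up to the same errors, $S^{-1}\log\mathrm{Vol}(\mathcal C)$ is at most the mean differential entropy of $p_\omega$. To see this, compare Lebesgue measure on $\{\|x\|\le C\}$ with a product Gaussian law of large variance. Then apply Chernoff's bound to a bounded continuous test function that nearly attains the Donsker–Varadhan formula for the relative entropy of $p$. If the entropy is $-\infty$, this gives an arbitrarily negative bound.

The conditional mean of $Z_{t/S}(\mathcal C)$ thus has exponent at most $\Psi(p,q)$, up to an arbitrarily small error. Lemma 7 and Markov's inequality give (15).

Together with Proposition 9, this proves convergence in probability. Convergence in $L^1$ follows from $\mathcal N_S\le2^{S+1}$. Theorem 1 is proved. ∎

### 5.4. The trivialization transition: proof of Theorem 3

Expanding (1) gives $\Delta=O(\epsilon)$ and $\sigma^2\phi_{\rm cav}=1+\epsilon/\sqrt2+O(\epsilon^2)$. Hence $d(\phi_{\rm cav})=\epsilon^2/16+O(\epsilon^3)$. Also $\mu_c(\phi_{\rm cav})=|\Delta|/w_1(\Delta)\to0$, so Theorem 1 gives the lower bound on $\mathcal N_S$.

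The upper bound follows from the statement on diversities, Lemma 4 and the polynomial bound on (4), because $d'=O(\epsilon)$ on the relevant interval. We prove the statement on diversities in two steps.

*Step 1: for each $\eta>0$ and small $\epsilon$, whp all diversities are within $\eta$ of $1/2$.* In a cell, put $\xi=(x\mp1)/(\sigma t)$, $\theta=\mp1/(\sigma t)$ and $U=\sigma(\xi-\theta)_+$. The $\xi_i$ are standard Gaussians. The cell requires that $\|U\|^2=1+O(1/S)$ and that a fraction $\phi$ of the $\xi_i$ exceed $\theta$.

If $\phi\le1/2-\eta$, then $d(\phi)=0$. The first requirement is exponentially unlikely for $|\theta|>\eta$, uniformly by monotonicity in $\theta$. The second is exponentially unlikely for $|\theta|\le\eta$.

If $\phi\ge1/2+\eta$, put $r=\sigma\sqrt\phi>1$ and tilt by $\exp(-(r^2-1)\sum_i(\xi_i-\theta)_+^2/2)$. Let $H_2$ be the binary entropy. The exponent of the probability, plus $d(\phi)$, is then at most

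$$H_2(\phi)+\phi\log\Phi(-\theta/r)+(1-\phi)\log\Phi(\theta)-\tfrac12\phi\theta^2(1-r^{-2}).$$

This is negative for $\theta\le0$, since $\Phi(-\theta/r)\le\Phi(-\theta)$ there. It is concave in $\theta$. At $\sigma=\sqrt2$, its slope at zero has the sign of $1-\phi-\sqrt{\phi/2}<0$, so it is negative for all $\theta$. The quadratic term and compactness make this uniform in $\theta$, in $\phi$ and in $\sigma$ near $\sqrt2$. Lemma 4 and Markov's inequality finish the step.

*Step 2: comparison with the cavity configurations.* Apply Proposition 8 at $\phi_{\rm cav}$ with $\varepsilon=c\le\epsilon^{10}$, so that whp $Z_\varepsilon(\mathcal X)\ge e^{-\epsilon^2S}$. Pair solutions $x$, weighted by $Z_0^\pm$, with points $x'\in\mathcal X$, weighted by $Z_\varepsilon$. Split the pairs into polynomially many cells according to the diversity $\phi$, the norms $\|u\|,\|u'\|$, and $r=\langle u,u'\rangle/(\|u\|\|u'\|)$.

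As in (4), the mean weight of a cell is at most a constant times a probability for independent Gaussian pairs $(\xi_i,\xi_i')$. These have unit variances and correlation $r$, up to $O(1/S)$ and a negligible noise of size $\varepsilon$. Up to $O(1/S)$, the event requires diversities $\phi$ and $\phi_{\rm cav}$, and

$$\|U\|^2=\|U'\|^2=1,\qquad\|U-U'\|^2=2(1-r).$$

By Lemma 4 and Markov's inequality, whp a solution of diversity $\phi$ exists only if one of these events has probability at least $e^{-KS}$, where $K=d(\phi)+3\epsilon^2$. By Step 1, $K$ is small. Bernstein's inequality then forces each prescribed average to be within $C\sqrt K$ times its subexponential norm of its mean.

Put $\Lambda^2=1-r+(\theta-\theta')^2+\epsilon^2$. We apply this observation to three averages.

1. The averages of $U^2$ and $U'^2$ give $\theta,\theta'=O(\sqrt K)$. Large $|\theta|$ is excluded by monotonicity, as in Step 1.
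2. The variable $U^2-U'^2$ has norm $O(\Lambda)$. So $\theta-\theta'=O(\Lambda\sqrt K)$, and $\Lambda^2\le2(1-r+\epsilon^2)$.
3. The variable $(U-U')^2$ has norm $O(\Lambda^2)$. By the formula for Gaussian quadrant probabilities, its mean is $2(1-r)-\frac2\pi\int_r^1\arccos t\,dt+O(\Lambda^2\sqrt K)$. So $(1-r)^{3/2}\le C\Lambda^2\sqrt K$, and $\Lambda=O(\sqrt K)$.

Finally, $1_{\xi>\theta}-1_{\xi'>\theta'}$ is bounded, with mean $O(K)$ and variance $O(\sqrt K)$. Bernstein's inequality gives

$$|\phi-\phi_{\rm cav}|\le CK^{3/4}\le C(\epsilon+|\phi-\phi_{\rm cav}|)^{3/2}.$$

By Step 1, this implies $|\phi-\phi_{\rm cav}|\le C\epsilon^{3/2}$. ∎

## 6. General $\gamma$: the gap between quenched and annealed complexity

We first check that (1) has exactly one solution. The function $(w_2+\gamma w_0)/\sqrt{w_2}$ tends to $0$ at $-\infty$ and to $+\infty$ at $+\infty$. It increases wherever it is positive:

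- For $\gamma\ge0$, its derivative has the sign of $w_1w_2-\gamma\Delta(w_0w_2-w_1^2)$. This is positive because $w_0w_2\ge w_1^2$ and $w_1>\Delta w_0$.
- For $\gamma<0$, write it as $\sqrt{w_2}\,(1+\gamma w_0/w_2)$. The ratio $w_2/w_0$ increases, by log-concavity of the Gaussian density.

To prove Theorem 2, we show that conditioning on an equilibrium of diversity $\phi\ne\phi_{\rm cav}$ makes the row sums of $W$ atypical.

*Step 1: regular configurations.* For $x$ with $\lfloor\phi S\rfloor$ positive coordinates and a given sign, put

$$\hat u=u/\|u\|,\qquad\xi=(x\mp1)/\|u\|,\qquad\theta=\mp1/\|u\|,\qquad r=\langle1,\hat u\rangle .$$

Then $\hat u=(\xi-\theta)_+$, and (3) reads $W\hat u=\xi$. Call $x$ *regular* if $\|\xi\|\le3\sigma$, $|\theta|\le C$ and $r\ge r_0$. For suitable $C$ and $r_0>0$, whp all solutions are regular.

The first bound comes from the norm of $W$. The second follows because a positive fraction of the $\xi_i$ lies on each side of $\theta$. For the third, suppose $r<r_0$ and let $A=\{i:\hat u_i>\sqrt{r_0}\}$. Then $|A|\le\sqrt{r_0}S$ and $\|\hat u_{A^c}\|^2\le r_0^{3/2}$. Moreover,

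$$\hat u_A=-\theta1_A+W_{AA}\hat u_A+W_{AA^c}\hat u_{A^c}.$$

By a union bound, whp all blocks $W_{AA}$ of this size have operator norm at most $Cr_0^{1/4}\sqrt{\log(1/r_0)}$. For small $r_0$ this contradicts $\|\hat u\|=1$.

*Step 2: the row sums.* Let $\mathcal E_\eta$ be the event that the empirical law of $W1$ is within $\eta$ of $N(0,\sigma^2)$, both in bounded Lipschitz distance and in second moment. It holds whp. We claim that, for some $\eta,c'>0$ and all large $S$,

$$\mathbb P(\mathcal E_\eta\mid W\hat u=\xi)\le e^{-c'S}\quad\text{for every regular }x.\tag{16}$$

Put $\chi=\langle\xi,\hat u\rangle-\langle\xi,1\rangle/r$ and $\psi=\xi-\gamma\chi\hat u$. In an orthonormal basis starting with $\hat u$, the conditioning fixes the first column of $W$. It also gives the rest of the first row a mean equal to $\gamma$ times that column. Conditionally, therefore,

$$W1=r\psi+\sigma\sqrt{1-r^2}\,\zeta+\zeta_0 .$$

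Here $\zeta$ is a standard Gaussian vector, and $\zeta_0$ is a centred Gaussian vector with bounded covariance of rank at most two.

By concentration, outside an event of probability $e^{-c'S}$ the empirical law of $W1$ is within $\eta$, in both senses, of the empirical law of $r\psi$ convolved with $N(0,\sigma^2(1-r^2))$. The rate $c'$ depends on $\eta$ but not on $x$.

If (16) fails for every $\eta$, these convolutions converge to $N(0,\sigma^2)$, with their second moments, along some sequence of regular $x$. Pass to a subsequence on which $r,\theta,\chi$ converge. Since $r\ge r_0$, characteristic functions show that the empirical law of $\psi$ converges to $N(0,\sigma^2)$. Its second moment converges too.

Now $(\psi-\theta)_+=(1-\gamma\chi)_+\hat u$, so $\gamma\chi<1$ in the limit. Also $\chi=\langle\psi,\hat u\rangle-\langle\psi,1\rangle/r$. With $\Delta=-\theta/\sigma$, the limits therefore satisfy

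$$\phi=w_0(\Delta),\qquad(1-\gamma\chi)^2=\sigma^2w_2(\Delta),\qquad\chi(1-\gamma\chi)=\sigma^2w_0(\Delta).$$

Eliminating $\chi$ gives (1). So $\phi=\phi_{\rm cav}$, a contradiction. This proves (16).

*Step 3: the Kac–Rice integral.* Appendix A shows that, under the same conditioning and uniformly in $x$,

$$\big(\mathbb E|\det J_I|^2\big)^{1/2}\le e^{o(S)}\,\mathbb E|\det J_I|.\tag{17}$$

By (16), (17) and the Cauchy–Schwarz inequality, inserting $1_{\mathcal E_\eta}$ multiplies the Kac–Rice density at a regular $x$ by at most $e^{-c'S/3}$. Integrate over the regular $x$ with $\mu\langle1,u\rangle\pm1>0$, and sum over both signs. The expected number of regular equilibria on the event $\mathcal E_\eta$ is at most $e^{-c'S/3}\,\mathbb E\mathcal N_S(\phi)$. Markov's inequality proves Theorem 2. ∎

## 7. Conclusions

For uncorrelated interactions and every $\sigma>\sqrt2$, the RS formula of [1] is exact in the bounded phase on an interval around $\phi_{\rm cav}$. The cavity diversity is an isolated point of contact between the quenched and annealed curves. It is not the endpoint of a range on which they agree. By Theorem 2, no such range with positive complexity exists for any $|\gamma|<1$. This includes the low diversities where [1, 3] look for stable equilibria.

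The interval $\mathcal I$ is not explicit, and we have not shown that it contains the diversity of the most numerous equilibria. Theorem 3 determines their complexity only near the transition, up to the stated error. The exact quenched complexity far from $\phi_{\rm cav}$, or for $\gamma\ne0$, is not settled here.

## Appendix A. The determinants: details

Let $J$ be a square matrix of size at most $S$, equal to a deterministic real matrix plus independent $N(0,\sigma_0^2/S)$ entries. Let $s_1\le s_2\le\cdots$ be its singular values. By [18, Theorem 1.4G], which extends an estimate of Szarek,

$$\mathbb P(s_j\le t)\le(CSt/j)^{j^2},\qquad C=\sqrt{2e}/\sigma_0.\tag{18}$$

For $t\le1$ put $L_t=\sum_j\log\max(s_j,t)$. Integrating (18) gives

$$0\le\mathbb EL_t-\mathbb E\log|\det J|\le\sum_j\big(\log_+(CSt/j)+j^{-2}\big)\le CSt+2.\tag{19}$$

The function $L_t$ is $C/t$-Lipschitz in the underlying standard Gaussians. Deviations of size $\eta S$ thus have probability at most $e^{-c'S^2}$.

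*Proof of Lemma 4.* We use the circular law in its hermitized form [19, Section 4]. For each $z$, the singular value distribution of a normalized Ginibre matrix shifted by $z$ converges. The logarithmic mean of the limit is $\log|z|$ for $|z|\ge1$, and $(|z|^2-1)/2$ otherwise.

Consequently, for small $t$ and large $S$, the quantity $S^{-1}\mathbb EL_t(J_I)$ is within $\eta/4$ of $d(|I|/S)$, uniformly in $I$. Concentration and a union bound give the upper bound on all determinants.

By (18), the probability that some $s_1(J_I)$ is below $e^{-2S}$ is at most $CS2^Se^{-2S}=o(2^{-S})$. The operator norm of $W$ exceeds $\sqrt S-1$ with even smaller probability. Since $J_Iu_I=\pm1_I$, the bounds on $\|u\|$ follow.

For the second part, (18) shows that whp $s_j(J_I)\ge c'(j/S)e^{-S/j^2}$ for all $I$ and $j$. If also $s_1\ge e^{-\delta S}$, then

$$L_t-\log|\det J_I|\le\sum_j\Big(\log_+\frac{St}{c'j}+\min\Big(\delta S,\frac S{j^2}\Big)\Big)\le CS(t+\sqrt\delta).$$

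Take $t$ and $\delta$ small. ∎

*Proof of (17).* A closely related inequality is [6, Theorem 6]. The conditioning fixes $J_Iu_I=\pm1_I$. So $\det J_I$ is a deterministic multiple of $\det J$, where $J$ is the compression of $J_I$ from $u_I^\perp$ to $1_I^\perp$.

The matrix $W$ is the sum of a matrix with independent entries of variance $(1-|\gamma|)\sigma^2/S$ and an independent symmetric or antisymmetric Gaussian matrix. The restriction of the first summand to $u^\perp$ is independent of $Wu$ and of the second summand. Hence (19) applies to $J$. Gaussian concentration and Jensen's inequality give

$$\tfrac12\log\mathbb E|\det J|^2\le\mathbb EL_t+C/t^2\le\log\mathbb E|\det J|+CSt+C/t^2 .$$

Take $t=S^{-1/3}$. ∎

## Appendix B. From smoothed weights to exact equilibria

Choose $m_0>1/\mu$ in the definition of $\mathcal X$. Fix $\eta\le c$, take $\delta\le c$ as in Lemma 4, and put $\varepsilon_S=e^{-\delta S}$. We call $g_\varepsilon$ the *soft* kernel and $g_{\varepsilon_S}$ the *hard* kernel. A measure on $\mathcal X$ is *spread* if its normalization $\nu$ satisfies

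$$\nu\otimes\nu(\|u-u'\|^2\le D_c)\le e^{-4cS}.$$

### B.1. One equation

**Lemma 10.** *Let $1\le A\le2\log S$. Let $\nu$ be a deterministic spread probability measure on $\mathcal X\cap\{|x_k|\le A\}$. Let $V^{\rm s}$ and $V^{\rm h}$ be the $\nu$-averages of the soft and hard kernels evaluated at $F_k(x)$. Then, uniformly in $\nu$ and $A$,*

$$\mathbb EV^{\rm s}\le C,\qquad\mathbb E|V^{\rm s}-V^{\rm h}|\le C\varepsilon^2+o(1),$$

$$\mathbb P\big(V^{\rm h}\le e^{-C(A+t)^3}\big)\le Ce^{-t}\qquad\text{for }1\le t\le(\log S)^2 .$$

*The constants do not depend on $\varepsilon$.*

*Proof.* The first bound holds because $F_k(x)$ has a bounded density.

Write row $k$ of $W$ as $w'+\sigma\zeta1/S$, with $\zeta$ a standard Gaussian independent of $w'$. Then $F_k=x_k+1-w'\cdot u-\sigma\zeta\langle1,u\rangle$. Put $\chi(y,\zeta)=\int e^{iyF_k}d\nu$. Expanding $|\chi|^2$ and using that $\nu$ is spread gives, for every complex shift $z$,

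$$\mathbb E|\chi(y,\zeta+z)|\le e^{C|y||z|}\big(e^{-c'y^2}+e^{-2cS}\big).\tag{20}$$

Fourier inversion of the two kernels now gives the second bound.

For the third, define the entire function

$$G(\zeta)=\frac1{2\pi}\int_{|y|\le S^{1/3}}e^{-\varepsilon_S^2y^2/2}\chi(y,\zeta)\,dy .$$

By (20), $\mathbb E|V^{\rm h}-G(\zeta)|\le e^{-\sqrt S}$ and $\mathbb E|G(\zeta+z)|\le Ce^{C|z|^2}$. Restricting to $|\zeta|\le1$ and using Cauchy's formula gives $\mathbb E\max_{|z|\le R}|G(z)|\le Ce^{CR^2}$ for $R\ge1$.

Take $R=C_1(A+t)$ with $C_1$ large. By Markov's inequality, outside a set of $w'$ of probability $Ce^{-t}$,

$$\max_{|z|\le12R}|G|\le e^{CR^2},\qquad\int_{-R}^R|V^{\rm h}-G|\,d\zeta\le\frac1S,\qquad\nu(|w'\cdot u|\le t)\ge\frac12 .$$

The last property and $m_0\le\langle1,u\rangle\le C$ give $\int_{-R}^RV^{\rm h}d\zeta\ge c'$. So $|G(\zeta_0)|\ge c'/R$ for some $\zeta_0\in[-R,R]$.

Cartan's estimate [20, Chapter I, Theorem 11] says the following. Let $G$ be holomorphic, with $|G|\le M_0|G(\zeta_0)|$ on the disc of radius $2eR'$ about $\zeta_0$, and let $0<h<1$. Then

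$$\log|G/G(\zeta_0)|\ge-\Big(2+\log\frac{3e}{2h}\Big)\log M_0$$

on the concentric disc of radius $R'$, outside discs whose radii sum to at most $4hR'$.

Take $R'=2R$ and $h=e^{-t}/R$. We get $|G|\ge e^{-CR^3}$ on $[-R,R]$, outside a set of length $16e^{-t}$. The events $|\zeta|>R$ and $|V^{\rm h}-G(\zeta)|>e^{-\sqrt S/2}$ also have probability at most $Ce^{-t}$. The third bound follows. ∎

We use two consequences. First, the event $V^{\rm h}<e^{-(\log S)^4}$ has probability smaller than any power of $S$. Second, define $\Xi=\log_+(V^{\rm s}/V^{\rm h})$ outside this event and $\Xi=0$ on it. Lemma 10 gives $\mathbb E\,\Xi^4\le CA^{12}$, and shows that $\Xi$ is small in probability for small $\varepsilon$. So for each fixed $A$,

$$\lim_{\varepsilon\to0}\limsup_{S\to\infty}\,\sup_\nu\mathbb E\,\Xi^2=0.\tag{21}$$

### B.2. Sharpening all the equations

Let $Z^{(k)}$ be the weight of $\mathcal X$ with hard kernels in rows $1,\dots,k$ and soft kernels in the others. For small $\varepsilon$, Proposition 8 gives $Z^{(0)}\ge e^{S(s-\eta)}$ whp.

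Let $\nu_{k,A}$ be the measure defining $Z^{(k)}$, with the factor of row $k$ omitted and restricted to $|x_k|\le A$. It is independent of row $k$. Here $A$ is a positive integer, at most $\lceil\log(LS)\rceil$.

On $\mathcal X$ we have $\mathbb E\,g_c(F_k(x))g_c(F_k(x'))\ge e^{-C(\log S)^2}$. Since the rows are independent, Lemma 5 remains valid on $\mathcal X$ with one row omitted and the bound $e^{-19cS}$. Hence whp every $\nu_{k,A}$ of mass at least $e^{-7cS}$ is spread. Let $\Xi_{k,A}$ be the variable $\Xi$ for the normalization of $\nu_{k,A}$ if that measure is spread, and zero otherwise.

Let $A_k$ be the least $A$ for which $\{|x_k|\le A\}$ carries at least a fraction $e^{-\eta}$ of $Z^{(k-1)}$. The indices $k,\dots,S$ are exchangeable under the averaged normalized measure, and $\sum_ie^{|x_i|}\le LS$. Therefore

$$\mathbb P(A_k\ge A)\le C_\eta\,e^{-A}\frac S{S-k+1}.$$

By the Cauchy–Schwarz inequality,

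$$\frac1S\sum_k\mathbb E\,\Xi_{k,A_k}\le C_\eta\sum_Ae^{-A/2}\sup_k\big(\mathbb E\,\Xi_{k,A}^2\big)^{1/2}.$$

By (21) and dominated convergence, this tends to zero as $S\to\infty$ and then $\varepsilon\to0$. With probability tending to one in this limit, $\sum_k\Xi_{k,A_k}\le\eta S$, and no spread measure $\nu_{k,A}$ has $V^{\rm h}<e^{-(\log S)^4}$.

We now argue by induction on $k$. If $Z^{(k-1)}\ge e^{-4cS}$, then $\nu_{k,A_k}$ has mass at least $\varepsilon e^{-\eta}Z^{(k-1)}$, so it is spread. Hence $Z^{(k)}\ge e^{-\eta-\Xi_{k,A_k}}Z^{(k-1)}$. Since $s-3\eta\ge-4c$, the induction continues to the last row and gives

$$Z^{(S)}\ge e^{S(s-3\eta)}.\tag{22}$$

### B.3. Proof of Proposition 9

Configurations with some $|F_i|>S\varepsilon_S$ contribute at most $C^Se^{(\delta-1/2)S^2}$ to $Z^{(S)}$, and we discard them. Call $x$ *$k$-bad* if $k\in I$ and row $k$ of $J_I$ lies within Euclidean distance $e^{-\delta S/2}$ of the span of the other rows.

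Let $\nu_k$ be the measure defining $Z^{(S)}$ with row $k$ omitted. By (22), its mass $|\nu_k|$ is at least $e^{-5cS}$. As above, whp all these measures are spread, and Lemma 10 gives $|\nu_k|\le e^{(\log S)^4}Z^{(S)}$.

Condition on the rows other than $k$, assuming that they form a matrix of norm at most $3\sigma$. For $k\in I$, let $J'$ be $J_I$ without row $k$, and let $v\in\mathbb R^I$ be a Euclidean unit vector with $J'v=0$. If $|F_i|\le S\varepsilon_S$ for $i\ne k$, all coordinates of $J'u_I$ are close to $-1$. So $u_I$ is at Euclidean distance at least $c'\sqrt S$ from the line $\mathbb Rv$.

For row $k$ of $W$, denoted by $w$, the pair $(w\cdot u,\sqrt S\,w\cdot v)$ therefore has a bounded density. The distance that defines badness equals $|v_k-w\cdot v|$. So the conditional mean weight of the retained $k$-bad configurations is at most $C\sqrt S\,e^{-\delta S/2}|\nu_k|$. By Markov's inequality and a union bound, whp the retained configurations that are not bad for any $k$ carry at least half of $Z^{(S)}$.

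For such an $x$, the least singular value of $J_I$ is at least $S^{-1/2}e^{-\delta S/2}$. Let $u^*=-J_I^{-1}1_I$, extended by zero outside $I$, and let $x^*=-1+Wu^*$. Then $x^*-x$ is exponentially small. Since $|x_i|\ge S^{-2}$, the vector $x^*$ has the same signs as $x$, so it solves (3). Since $m_0>1/\mu$, it defines an uninvadable equilibrium with support $I$.

A change of variables bounds the contribution of one support to $Z^{(S)}$ by $|\det J_I|^{-1}$. For the supports just found, Lemma 4 bounds this by $e^{-S(d(\phi)-2\eta)}$. With (22),

$$\mathcal N_S(\phi)\ge\tfrac12e^{S(d(\phi)+s(\phi)-5\eta)}.$$

This event does not involve $\varepsilon$, so letting $\varepsilon\to0$ shows that it holds whp. As $\eta$ is arbitrary, Proposition 9 follows. ∎
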